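# How *simply* can we separate Counterfactual from Observational Information Flow?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh, Dutta and Grover established a separation between two ways of defining information flow in their model of a neural circuit. Counterfactual causal influence (CCI) always yields information paths and never creates orphans, whereas every observational definition that always yields information paths must sometimes mark an edge that CCI does not. We give shorter, self-contained proofs of both statements. The first comes from comparing two runs of a circuit. The second comes from splitting the message into two bits, either of which can be regarded as the sender's noise. Neither proof uses an auxiliary lemma or computes a joint distribution. The first allows non-discrete variables, and the second allows definitions that depend on the names of the nodes. We also show that the impossibility argument cannot be run on one fixed system, on one node, or at an earlier output time.**

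## I. Introduction

To explain how a biological or artificial network processes a message, one would like to identify the edges along which the message travels. Venkatesh, Dutta and Grover introduced a computational model for this purpose, along with a definition of flow that guarantees unbroken paths from inputs to outputs [2]. In a sequel [1], they compared definitions that can be evaluated from passive observations with one based on counterfactuals. The main result of the sequel has two halves. Counterfactual causal influence gives information paths and has no "orphans" [1, Theorems 2 and 3], and no observational definition can give information paths using only counterfactually influenced edges [1, Theorem 4]. (Theorem 1 of [1] is quoted from [2], and is not treated here.)

The only earlier proofs we know are those in [1]. The first half is obtained from two lemmas: one passes between edges and sets of edges, and the other factorizes a discrete joint distribution. For the second half, the authors expand the joint distribution of five variables in an XOR circuit, find a symmetry in it, and infer that an observational measure must treat two routes alike. That inference takes the measure to be invariant under renaming nodes. The assumption is natural, but it is not part of their definition.

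This paper simplifies both arguments. (i) For the first half, we fix one pair of runs and follow their disagreement back to the input (Section III). (ii) For the second, we let the measure choose its edge first, and only then decide which bit is the noise (Section IV). This removes both the calculation and the invariance assumption. Section V, which neither proof needs, shows that the resulting example is minimal in three respects.

The ingredients are not new. Tracing a path backwards in time comes from [1], as do the XOR circuit and the observation that its two bits play symmetric roles. The circuit is a one-time pad [3]. Comparing two runs that differ in one input is standard in computer security, for instance in Cohen's strong dependency [4]. It is also well known that a fair bit and its XOR with an input give causal models with the same distributions but different counterfactuals [5, Sec. 1.4.4], [6, Sec. 3.3]. Fawkes and Evans [7] examine more generally how counterfactual invariance implies independence, and why the converse fails. What we add is to apply this ambiguity to both routes of the circuit, so that either choice of route can be defeated.

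## II. Background

We recall the parts of the framework of [1], [2] that the proofs use.

### A. The Computational System Model

**Definition 1 (Computational system):** Take $N$ nodes, with a copy $A_t$ of each node $A$ at each time $t\in\{0,\dots,T\}$. An edge joins every node at time $t$ to every node at time $t+1$. We write $\mathcal V_t$ for the nodes at time $t$, $\mathcal E_t$ for the edges leaving them, and $\mathcal E$ for all edges. The edges entering and leaving a node $V$ form the sets $\mathcal P(V)$ and $\mathcal Q(V)$.

Each edge $E$ carries a random variable $X(E)$, its *transmission*. Applied to a set of edges, $X$ gives the tuple of their transmissions. Each node has an *intrinsic random variable* $W(V)$. These are mutually independent, and their collection $W$ is independent of the *message* $M$.

A node $V$ at time $t\ge1$ computes
$$X(\mathcal Q(V))=f_V\big(X(\mathcal P(V)),W(V)\big)\tag{1}$$
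for a deterministic function $f_V$. A node $V$ at time $0$ is an *input node* if $I(M;X(\mathcal Q(V)))>0$, and it then computes $X(\mathcal Q(V))=f_V(M,W(V))$. Every other node at time $0$ computes $X(\mathcal Q(V))=f_V(W(V))$. □

*Remark:* The independence of $M$ and $W$ is used in [1, Eq. (16)], although the definition there lists only step-by-step independence conditions. Appendix A explains why those conditions also suffice.

### B. Information Paths and Orphans

A *definition of information flow* selects a set of edges in each system. We say that it *marks* these edges. Two properties are asked of it, in every system.

**Property 1 (Existence of an information path):** If a node $V$ satisfies $I(M;X(\mathcal Q(V)))>0$, then a directed path of marked edges leads from an input node to $V$.

We call such a $V$ an *output node*. At time $0$ it is itself an input node, and the path is empty.

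**Property 2 (Absence of orphans):** If a node at time $t\ge1$ has a marked outgoing edge, then it has a marked incoming edge.

## III. Counterfactual Causal Influence

Given possible values $m$ of $M$ and $w$ of $W$, we can *run* the system by evaluating the functions $f_V$ in order of time. Let $g_E(m,w)$ be the value that this run places on the edge $E$. Thus $X(E)=g_E(M,W)$.

**Definition 2 ($M$-counterfactual causal influence [1]):** A triple $(m,m',w)$ *splits* an edge $E$ if
$$g_E(m,w)\ne g_E(m',w).\tag{2}$$
The edge is *$M$-CCI'd* if some triple splits it. □

**Theorem 1 ([1, Theorems 2 and 3]):** *The definition that marks exactly the $M$-CCI'd edges satisfies Properties 1 and 2.*

The full proof is in Appendix A.

*Proof outline:* Two runs with the same noise cannot disagree after a node unless they disagreed before it, so any disagreement leads back to an input. An output at which no such runs disagree is a function of the noise alone.

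## IV. The Limits of Observational Measures

**Definition 3 (Observational definition [1]):** A definition of information flow is *observational* if, on each graph, the set of marked edges is determined by the joint distribution of $(M,X(\mathcal E))$. □

**Theorem 2 ([1, Theorem 4]):** *Every observational definition that satisfies Property 1 marks, in some system, an edge that is not $M$-CCI'd.*

The full proof is in Appendix B.

```
          Y           Y         Y⊕Z = M
   A0 -------> A1 -------> A2 ----------> A3
    |                      ^
    |     Z           Z    |
    +--------> B1 ---------+
```

*Fig. 1: The transmissions used for Theorem 2, a two-node version of the circuit in [1, Fig. 4]. Edges that are not drawn carry $0$.*

*Proof outline:* In Fig. 1, the definition has to mark an edge carrying $Y$ or $Z$. Whichever bit that is, it could have been the sender's own noise.

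## V. Can the Example be Smaller?

Our proof of Theorem 2 uses two systems, two nodes, and an output node at time two. None of these numbers can be reduced.

**Proposition 3:**

*(a) For any one system, some observational definition satisfies Property 1 and marks exactly the $M$-CCI'd edges of that system.*

*(b) The observational definition that marks $E$ when $I(M;X(E))>0$ marks only $M$-CCI'd edges. It supplies the path required by Property 1 whenever $N=1$ or the output node lies at time $t\le1$.*

The proof is in Appendix C. Part (a) also explains why an argument from a single system, such as that of [1], needs an additional assumption on the measure.

## VI. Discussion and Conclusion

Both halves of the separation turn on the noise. Counterfactual influence holds the noise fixed, which makes the circuit deterministic and lets us trace a disagreement to its source. An observer sees only the message and the transmissions, and these need not reveal which quantity is the noise.

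Interventions on the message or the transmissions do not resolve the ambiguity. In both systems of Appendix B, setting $M=m$ makes the output of $A_0$ uniform on the two pairs of bits whose XOR is $m$, and all other nodes compute the same deterministic functions. The systems therefore still have the same distribution after $M$, or any set of transmissions, is set to constants. Hence Theorem 2 holds, with the same proof, for definitions that may also consult all of these interventional distributions.

## Appendix A: Proofs from Section III

**Proof of Theorem 1:** Suppose $(m,m',w)$ splits an edge leaving a node $V$ at time $t\ge1$. Both runs use the same $f_V$ and the same value of $W(V)$, so by (1) the triple also splits an edge entering $V$. This is Property 2. Repeating the step gives a path of split edges to $V$ from a node at time $0$. That node is an input node, because the others compute from $w$ alone.

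For Property 1, it remains to see that some edge leaving an output node $V$ is split. If none were, then for any fixed value $m_0$ of $M$ we would have $X(E)=g_E(m_0,W)$ for all $E\in\mathcal Q(V)$. Then $X(\mathcal Q(V))$ would be a function of $W$, hence independent of $M$, and $V$ would not be an output node. ∎

*Remark (Step-by-step independence):* Suppose that, instead of $M\perp\!\!\!\perp W$, we assume only $W(\mathcal V_0)\perp\!\!\!\perp M$ and $W(\mathcal V_t)\perp\!\!\!\perp(M,X(\mathcal E_{t-1}))$ for $t\ge1$, as in [1, Definition 2]. Replace $W$ by a copy independent of $M$. These conditions still hold, so by induction on $t$ the distribution of each $(M,X(\mathcal E_t))$ is unchanged. The input and output nodes are therefore unchanged, as are the functions $g_E$. Thus Theorem 1 holds under this reading too. The two systems below satisfy both readings.

## Appendix B: Proofs from Section IV

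**Proof of Theorem 2:** Let $Y$ and $Z$ be independent fair bits, and let $M=Y\oplus Z$. Take the transmissions of Fig. 1: $A_0$ sends $(Y,Z)$, the nodes $A_1$ and $B_1$ relay these bits, and $A_2$ outputs their XOR. All intrinsic variables other than $W(A_0)$ are constant.

Each of $Y$ and $Z$ is independent of $M$, so either can serve as $W(A_0)$, with $A_0$ computing the other as $M\oplus W(A_0)$. These two choices give two systems with identical message and transmissions, so an observational definition marks the same edges in both.

Since $A_2$ outputs $M$, Property 1 forces the definition to mark one of the two edges entering $A_2$. Choose the system in which the bit on that edge is $W(A_0)$. There, the edge carries $W(A_0)$ whatever the message is, so it is not $M$-CCI'd. ∎

## Appendix C: Proofs from Section V

**Proof of Proposition 3:** (a) Let $\mathcal C$ be the given system. When the graph and the distribution of $(M,X(\mathcal E))$ are those of $\mathcal C$, mark the edges that are $M$-CCI'd in $\mathcal C$. Otherwise, mark every edge. This definition is observational. In the first case, the input and output nodes are those of $\mathcal C$, because the distribution determines them, so Theorem 1 applied to $\mathcal C$ supplies the paths. In the second case, Theorem 1 applied to the system at hand supplies them.

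(b) An edge that is not $M$-CCI'd carries a function of $W$, so it is not marked. Now let $V$ be an output node at time $t\ge1$, the case $t=0$ being trivial. Since $W(V)$ is independent of $(M,X(\mathcal P(V)))$, equation (1) and the data processing inequality give
$$I\big(M;X(\mathcal P(V))\big)\ge I\big(M;X(\mathcal Q(V))\big)>0.\tag{3}$$

If $N=1$, then (3) says that the only edge entering $V$ is marked. Its tail is again an output node, and we repeat until we reach time $0$.

If $t=1$, the edges entering $V$ leave distinct nodes at time $0$, so their transmissions are conditionally independent given $M$. If each were independent of $M$, their conditional joint distribution would be the product of their marginals. It would not depend on $M$, contrary to (3). So one of these edges is marked, and its tail is an input node by definition. ∎
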